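# A Sharp Temperature Threshold for Sampling Phylogenies from the Ancestral Likelihood

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heating a distribution over phylogenies is a common way to make it easier to sample, but it has not been known how much heat is needed. We answer this question for the ancestral likelihood, the joint likelihood of a tree and its ancestral sequences. We fix any reversible substitution model with positive rates and a uniform prior on topologies. Branch lengths are either maximized or integrated against independent exponential priors. Heating raises each edge factor to a power $\beta$; for uniform equilibrium frequencies this is the same as raising the whole likelihood to that power. We prove that the computational threshold is $\beta=1/2$. For every fixed $\beta<1/2$ and every alignment of $N$ taxa and $M$ characters, one can sample and estimate the partition function, with any error $\varepsilon\ge\exp(-N^c)$, in time polynomial in $N$, $M$, and $1/\varepsilon$. Here $c>0$ is a constant. The earlier guarantee, for a pruned form of the two-state distribution, required $\beta=O(1/(NM\ln M))$. For every fixed $\beta>1/2$, neither task has a polynomial-time algorithm unless NP = RP, even with $O(\ln N)$ characters. The algorithm follows from a general theorem on sampling binary Steiner trees under a moment condition on the edge weights.

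**Key words:** ancestral likelihood, computational complexity, Markov chain Monte Carlo, phylogenetic trees, tempering.

## 1. INTRODUCTION

Statements about uncertainty in a phylogeny usually rest on random samples of trees, and they are only as reliable as the sampler. Few guarantees are available. Rapid mixing is known for the uniform distribution on trees (Diaconis and Holmes, 2002; Féray and Teyssier, 2026) and for long sequences generated by one tree with very short branches (Štefankovič and Vigoda, 2011). Standard chains can be exponentially slow on mixtures of two trees (Mossel and Vigoda, 2005). Since a user seldom knows how the data arose, guarantees that hold for every alignment are of particular interest.

Misra et al. (2011) sought such a guarantee by including the ancestral sequences in the state and heating the resulting likelihood. To make the problem manageable, they kept only a best tree for each choice of ancestral sequences. For the Cavender-Farris-Neyman (CFN) model, they proved rapid mixing at inverse temperatures below about $1/(3NM\ln M)$. In that range, all weights are within a factor $\exp(O(1/\ln M))$ of one another. At the other extreme, maximizing the ancestral likelihood is NP-hard (Addario-Berry et al., 2004), as is maximizing the usual likelihood (Chor and Tuller, 2006; Roch, 2006). These results leave open whether sampling is possible at any temperature that does not grow with the input.

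In this article, we show that it is, without pruning any trees, and we locate the threshold. It is $\beta=1/2$ for every reversible model with positive rates, with heating and accuracy as specified in Section 3. The value has a simple source. The factor contributed by an edge is a likelihood ratio, and under a random ancestral sequence its suitably scaled moments of order below one are bounded independently of $M$. Each ancestor has two children, so the relevant moment has order $2\beta$.

Turning this observation into an algorithm takes more work, because individual edge weights can still be exponentially large in $M$. We cut the phylogeny into small pieces by a random-cluster expansion (Fortuin and Kasteleyn, 1972) and run a chain that creates and destroys whole pieces. Its analysis uses the Bochner method (Boudou et al., 2006; Kondratiev et al., 2013) in the discrete form of Göbel et al. (2026), which recovers a criterion of Chen et al. (2025). That criterion requires a matrix inequality at every state, which our estimates do not provide. We instead retain the second-difference term of the Bochner identity and use it to absorb the exceptional states.

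The closest earlier counting result we know is that of Barvinok and Samorodnitsky (2011). They approximate the partition function of hypergraph perfect matchings within a polynomial factor when the edge size and the ratio of weights are bounded. Our hardness proof builds on the reduction of Day et al. (1986) for parsimony, and on the use of sparse characters to relate likelihood to parsimony in the hardness proofs cited above. The additional difficulties are to control the entropy of the ancestors all the way down to $\beta=1/2$ and to use only logarithmically many characters.

## 2. NOTATION

The input consists of $N\ge3$ taxa with sequences $x_1,\dots,x_N\in A^M$, where $A$ is a fixed alphabet with at least two letters. We write $d_h$ for Hamming distance. A *phylogeny* $T$ is an unrooted tree whose leaves are the taxa and whose $N-2$ internal nodes have degree three. It has $n=2N-2$ vertices. A labeling $\phi$ assigns a sequence to each vertex and agrees with the input at the leaves.

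To *$\varepsilon$-solve* a family of nonnegative weights is to do two things: sample from the normalized weights within total variation distance $\varepsilon$, and estimate their sum within a factor $1\pm\varepsilon$ with probability at least $3/4$. It suffices to achieve error $O(\varepsilon)$. We often use the following fact. If weights are decreased only on an event of probability $\delta$, then the distribution moves by at most $\delta$, and the sum is multiplied by a number in $[1-\delta,1]$.

We count real arithmetic at unit cost. Our edge factors are one-dimensional integrals or maxima, computable to relative error $\varepsilon/n$ in polynomial time. This changes each weight by a factor $1\pm O(\varepsilon)$, so we treat them as exact. The letters $c,C$ denote positive constants that depend only on fixed parameters and may change from line to line.

## 3. LIKELIHOOD MODEL

Fix a rate matrix with positive off-diagonal entries that is reversible with respect to $\pi$. Let $P_\tau(y,x)$ be the probability of passing from $y$ to $x$ in time $\tau$. For sequences $a,b$, put $\pi(a)=\prod_i\pi(a_i)$ and

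$$\ell_\tau(a,b)=\prod_{i=1}^M\frac{P_\tau(b_i,a_i)}{\pi(a_i)}.$$

This function is symmetric, and has mean one when $a\sim\pi$. The *edge factor* $g$ is either of

$$g_{\max}=\sup_{\tau\ge0}\ell_\tau,\qquad g_{\rm int}=\int_0^\infty\ell_\tau\,\eta e^{-\eta\tau}\,d\tau,$$

where $\eta>0$ is fixed. Both choices appear in Misra et al. (2011). The ancestral likelihood is $L(T,\phi)=\prod_v\pi(\phi_v)\prod_{uv\in T}g(\phi_u,\phi_v)$. Its heated version and partition function are

$$L_\beta(T,\phi)=\prod_{v\text{ internal}}\pi(\phi_v)\prod_{uv\in T}g(\phi_u,\phi_v)^\beta,\qquad Z_\beta=\sum_{T,\phi}L_\beta(T,\phi).\tag{1}$$

When $\pi$ is uniform, as in the CFN, Jukes-Cantor, and Kimura models, $L_\beta$ is proportional to $L^\beta$. For other models, (1) leaves the equilibrium frequencies unheated. For $\beta=1$ and $g=g_{\rm int}$, it gives the Bayesian posterior.

**Our results.** Fix the substitution model and the choice of $g$.

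**Theorem 1.** *For each fixed $0<\beta<1/2$ there is $c>0$ such that, for every input and every $\exp(-N^c)\le\varepsilon\le1/2$, the weights (1) can be $\varepsilon$-solved in time polynomial in $N$, $M$, and $1/\varepsilon$.*

**Theorem 2.** *For each fixed $\beta>1/2$ there is $C$ such that the following holds unless NP = RP. No randomized polynomial-time algorithm samples the topology under (1) within total variation distance $1/2$ on all inputs with $M\le C\ln N$. Nor does one estimate $Z_\beta$ within a factor $2^N$, with probability $3/4$, on all these inputs.*

Theorem 1 comes from a result that makes no reference to sequences.

**Theorem 3.** *For each $r>2$ there are $c>0$ and $N_0$ with the following property. Let $\mu$ be a distribution on a finite set $S$, let the taxa have arbitrary states in $S$, and let $w:S\times S\to[1,\infty)$ be symmetric, with*

$$\|w(\cdot,b)\|_{L^r(\mu)}\le W\quad\text{for all }b\in S.$$

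*If $N\ge N_0$, $W\le N^c$, and $\exp(-N^c)\le\varepsilon\le1/2$, then the weights*

$$\prod_{v\text{ internal}}\mu(\phi_v)\prod_{uv\in T}w(\phi_u,\phi_v)\tag{2}$$

*can be $\varepsilon$-solved using $(N/\varepsilon)^{O(1)}$ operations, samples from $\mu$, and evaluations of $w$.*

Section 4 represents (2) by forests with small components. Section 5 samples these forests and proves Theorem 3. Sections 6 and 7 prove Theorems 1 and 2, and Section 8 lists the remaining questions.

## 4. CUTTING A PHYLOGENY INTO SMALL PIECES

In Sections 4 and 5, $r>2$ is fixed and $N$ is sufficiently large. We name the internal nodes, which multiplies the partition function by $(N-2)!$, and let $V$ be the set of all $n$ vertices. We allow each $v\in V$ its own distribution $\mu_v$ on $S$, which is a point mass for a taxon. A symmetric kernel $h\ge1$ is *$W$-bounded* if $\|h(\cdot,b)\|_{L^r(\mu_v)}\le W$ for all $b\in S$ and all internal $v$.

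### 4.1. The cost of removing an edge

A *fragment* is a tree with nodes labeled by elements of $V$, possibly with repetition. Nodes labeled by taxa have degree at most one. The other nodes, called internal, have degree at most three. A fragment is *open* if some node has less than its maximum degree. Its weight is

$$h(B)=\mathbb E\prod_{uv\in B}h(\phi_u,\phi_v),$$

where the nodes receive independent states from the distributions of their labels. Put $D=\lceil1/(r-2)\rceil$ and $r'=r/(r-1)$.

**Lemma 1.** *Let $h$ be $W$-bounded, and let $B$ be an open fragment or a whole phylogeny. Let an edge $e$ separate $B$ into $B_1$ and $B_2$. If the kernel on $e$ is replaced by a symmetric function $f\ge0$, the resulting weight is at most*

$$W^{2D+2}\,h(B_1)h(B_2)\max_{b\in S,\ v\text{ internal}}\|f(\cdot,b)\|_{L^{r'}(\mu_v)}.\tag{3}$$

*In particular, with $\Lambda=W^{2D+3}$,*

$$h(B_1)h(B_2)\le h(B)\le\Lambda\,h(B_1)h(B_2).\tag{4}$$

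**Proof.** The *message* from a node $v$ to an internal neighbor $u$ is the function $a\mapsto\mathbb E\,h(a,\phi_v)$. Here $\phi_v$ has its weighted distribution in the component of $v$ after deleting $uv$. A missing edge sends the constant message $1$. Every message is at least one, and has $L^r$ norm at most $W$ by Minkowski's inequality.

Suppose $v$ is internal and receives messages $m_1,m_2$ from its other two directions. In that component, $\phi_v$ has density $m_1m_2/\mathbb E_{\mu_v}[m_1m_2]\le m_1m_2$ relative to $\mu_v$. If $\|m_1\|_{1/s}\le X$ for some $0\le s\le1/r$, then Hölder's inequality gives $\|m_1m_2\|_p\le WX$, where $1/p=s+1/r$.

Young's inequality for integral operators (Sogge, 1993, Theorem 0.3.1) states that a kernel whose rows and columns have $L^r$ norm at most $W$ maps $L^p$ to $L^q$ with norm at most $W$, provided $1/q=1/p+1/r-1\ge0$. If that expression is negative, we first decrease $p$ to $r'$. Thus the message from $v$ to $u$ has $L^{1/s'}$ norm at most $W^2X$, where

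$$s'=\max\{0,\ s-(1-2/r)\}.\tag{5}$$

If $B$ is open, choose a side of $e$ containing a node with a missing edge. Otherwise choose a side containing at least $N/2>2^D$ taxa. The endpoint $v_0$ of $e$ on this side is internal. There is a path of internal nodes $v_0,\dots,v_j$ leading away from $e$ such that either $j=D$, or $j<D$ and $v_j$ has a missing edge.

Start with a message entering $v_j$ from outside this path, taking $(s,X)=(1/r,W)$ in the first case and $(0,1)$ in the second. Since $D(1-2/r)\ge1/r$, applying (5) $j$ times gives a message into $v_0$ with supremum at most $W^{2D+1}$. The density of $\phi_{v_0}$ on its side of $e$ therefore has $L^r$ norm at most $W^{2D+2}$. Hölder's inequality gives (3). Taking $f=h$ and using $r'<r$ gives the upper bound in (4). The lower bound follows from $h\ge1$. ■

Repeated use of (4) shows that an open fragment with $|B|$ nodes has weight at most $\Lambda^{|B|-1}$. Deleting the edges at one node shows that two open fragments differing in one label have weights within a factor $\Lambda^3$.

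### 4.2. Reducing the number of states

**Lemma 2.** *With error $O(\varepsilon)$, the problem in Theorem 3 reduces in randomized polynomial time to one with an explicit state set of size $(N/\varepsilon)^{O(1)}$, distributions $\mu_v$, and edge kernel $1+h$, where $h$ is $4W$-bounded.*

**Proof.** Apply Lemma 1 to $w$ with $f=w\mathbf 1\{w>R\}$, whose $L^{r'}$ norm is at most $W^{r-1}R^{2-r}$. Given any tree, the probability that some edge has $w>R$ is at most $nW^{2D+r+1}R^{2-r}$. This is at most $\varepsilon$ for some $R=(N/\varepsilon)^{O(1)}$. We may thus replace $w$ by $\min(w,R)$.

For each internal $v$, draw $K$ independent states from $\mu$, and let $\mu_v$ be their empirical distribution. Put $\Phi(\phi)=\sum_T\prod_{uv\in T}w(\phi_u,\phi_v)$, summing over trees on $V$ with the required degrees. Let $Z$ and $\widehat Z$ be the means of $\Phi$ under the original and empirical product distributions. Then $\mathbb E\widehat Z=Z$.

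Changing one state changes $\Phi$ by a factor at most $R^3$. Expand $\widehat Z^2$ according to the set $I$ of nodes at which the two terms use the same draw. This gives

$$\mathbb E\widehat Z^2\le\sum_IK^{-|I|}\,\mathbb E\big[\mathbb E(\Phi\mid\phi_I)^2\big]\le Z^2(1+R^3/K)^N.$$

For polynomially large $K$, we get $\mathbb E(\widehat Z/Z-1)^2\le\varepsilon^2$. The original and empirical distributions $P,\widehat P$ of $(T,\phi)$ satisfy $\mathbb E[\widehat Z\widehat P]=ZP$. Hence $\mathbb E\widehat P$ is within distance $\mathbb E|\widehat Z/Z-1|\le\varepsilon$ of $P$.

Restrict $S$ to the drawn states and the states of the taxa. Fix one of these at most $nK$ states $b$, and an internal $v$. The empirical mean of $w(\cdot,b)^r$ includes at most one draw that is not independent of $b$, and that draw contributes at most $R^r/K\le1$. By Hoeffding's inequality, the mean exceeds $W^r+2\le(2W)^r$ with probability at most $\exp(-2K/R^{2r})$. For polynomially large $K$, a union bound shows that $w$ is $2W$-bounded except with probability $\varepsilon$. Finally, double $w$ and set $h=2w-1$. ■

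We work with this reduced problem through Section 5. Let $Z$ now denote its partition function, and set

$$\Lambda=(4W)^{2D+3},\qquad Q=\lfloor n^{1/100}\rfloor,\qquad J=Q^8,\qquad t_0=\lceil n/Q^2\rceil.$$

Taking $c$ small in Theorem 3 ensures that $\Lambda\le Q$ and $3n2^{-Q}\le\varepsilon$.

### 4.3. A forest representation

Give each internal node three distinguishable *ports* and each taxon one. A tree pairs up all the ports, and every tree on $V$ arises from $6^{N-2}$ pairings. Expanding $\prod_{e\in T}(1+h)$ gives a distribution on pairs $(T,F)$, where $F$ is a subset of the edges of $T$. The weight $h(F)$ of a pair is the product of the weights of the components of $F$. The marginal distribution of $T$ is the one we want.

Suppose $F\ne T$ has $k+2$ components, with $d_1,\dots,d_{k+2}$ unused ports. There are $k!/\prod_i(d_i-1)!$ trees on the components with these degrees, by Prüfer's correspondence. Assigning the ports shows that $F$ has $k!\prod_id_i$ completions $T$.

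Root each component at a uniformly chosen unused port. This cancels the factor $\prod_id_i$. Now forget which of the three ports of each internal node points toward the root, which contributes a constant factor $3^{N-2}$. What remains is a *rooted forest*: each internal node has a left and a right *slot*, each slot holds at most one child, each vertex fills at most one slot, and there are no cycles.

A rooted forest with $e(F)$ edges has $k(F)=n-2-e(F)$ empty slots and $k(F)+2$ components. We have shown that it occurs with probability proportional to $k(F)!\,h(F)$, and that

$$Y:=\sum_{F\text{ rooted}}k(F)!\,h(F)=2^{N-2}Z\,\Pr(F\ne T).\tag{6}$$

Given the rooted forest, $T$ is a uniform completion, which can be drawn with a Prüfer code. Given $T$, the states can be drawn by dynamic programming on the tree. It remains to sample the forest and estimate $Y$.

**Lemma 3.** *With probability at least $1-3n2^{-Q}$, we have $F\ne T$, $k(F)\ge t_0$, and every component of $F$ has at most $J$ vertices.*

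**Proof.** Condition on $T$ and on the status of all edges but one. By (4), that edge is omitted with probability at least $1/(1+\Lambda)\ge1/(2Q)$. The number $k(F)+1$ of omitted edges thus dominates a binomial variable with parameters $n-1$ and $1/(2Q)$. By Chernoff's bound it exceeds $t_0$ except with probability $2^{-Q}$. Similarly, the probability that $F$ contains a path with $Q^3$ edges is at most $n^2e^{-Q^2/2}\le2^{-Q}$.

Let $\mathcal G$ be the set of rooted forests with $k(F)\ge t_0$ and no such path. It is closed under deleting edges.

Call a sequence $(v_1,\dots,v_j)$ of vertices in one component *growing* if, for each $i\ge2$, the vertex $v_i$ lies outside the union $A_{i-1}$ of the paths from $v_1,\dots,v_{i-1}$ to the root. Let $a_j$ be the expectation of the number of growing sequences of length $j$, times the indicator of $\mathcal G$. Then $a_1\le n$.

For $2\le j\le Q$, delete the edge at which the path from the root to $v_j$ leaves $A_{j-1}$. The new forest is in $\mathcal G$, and $(v_1,\dots,v_{j-1})$ is still growing. By (4), the probability of the forest is multiplied by at least $t_0/\Lambda\ge n/Q^3$.

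To reverse this operation, we choose $v_j$ and put the root of its component in a slot of $A_{j-1}$. There are at most $n\cdot2Q^4$ choices. Hence $a_j\le2Q^7a_{j-1}$, and $a_Q\le n(2Q^7)^Q$.

A component with more than $J$ vertices contains at least $(Q^8-Q^4)^Q\ge(4Q^7)^Q$ growing sequences of length $Q$. The probability that $F\in\mathcal G$ has such a component is therefore at most $n2^{-Q}$. ■

## 5. MIXING TIME FOR THE FOREST CHAIN

We first replace the factorial in (6) by a power. Fix a real number $t\ge t_0$. Let $\nu_t$ be the distribution with weights $t^{-e(F)}h(F)$ on rooted forests whose components have at most $J$ vertices. Let $\Xi(t)$ be the sum of these weights.

A *pattern* is a rooted tree with between $2$ and $J$ nodes labeled from $V$. A node with an internal label may have a left and a right child, and a taxon has no children. Patterns are open fragments. The *activity* of a pattern $B$ is $\lambda_B=t^{1-|B|}h(B)$. A *piece* is a pattern with no repeated label.

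We identify a forest with the set $\sigma$ of its components having at least two vertices. Thus $\sigma$ is a set of disjoint pieces, $|\sigma|\le n/2$, and $\nu_t(\sigma)\propto\prod_{B\in\sigma}\lambda_B$. Let $U(\sigma)$ be the set of uncovered vertices. For $U\subseteq V$, let $p(U)$ and $b(U)$ be the total activities of the patterns and of the pieces, respectively, with labels in $U$.

### 5.1. Pieces rarely share two vertices

**Lemma 4.** *Put $\xi=Q^{11}/n$. For all $U,X\subseteq V$ with $|X|\le J$, and all distinct $u,v\in V$,*

$$p(U)\le n+2b(U\setminus X),\tag{7}$$

$$\sum_{\text{pieces }B\subseteq U:\ u,v\in B}\lambda_B\le J^2\xi^2\,(p(U)+n).\tag{8}$$

**Proof.** Put $u_0=\lfloor n/Q^7\rfloor$. Suppose first that $U$ has at most $u_0$ internal nodes. Give each edge the weight $\Lambda/t\le Q^3/n$, which can only increase activities. Let $y_j$ be the total weight of labeled rooted trees of height at most $j$, allowing any size and repeated labels from $U$. Then $y_0\le n$ and

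$$y_{j+1}\le n+u_0(1+Q^3y_j/n)^2.$$

By induction, $y_j\le2n$ and the last term is at most $n$. That term covers all trees with an internal root, so $p(U)\le n$. This gives (7) in this case.

Suppose next that $U$ has at least $u_0$ internal nodes. Draw a pattern on $U$ in proportion to its activity, and condition on its shape and all labels but one. Any internal node of $U$ can fill the remaining position, and all admissible choices have weights within a factor $\Lambda^3$. Each label thus has conditional probability at most $\Lambda^3/u_0\le\xi$.

The pattern therefore repeats a label or meets $X$ with probability at most $2J^2\xi\le1/2$, which gives (7). It contains both $u$ and $v$ with probability at most $J^2\xi^2$, so the left side of (8) is at most $J^2\xi^2p(U)$.

To obtain (8) in the first case, enlarge $U$ until it has exactly $u_0$ internal nodes. Both arguments then apply and give the bound $J^2\xi^2n$. ■

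### 5.2. The spectral gap

Expectations in the rest of this section are under $\nu_t$, and sums over $B,B'$ run over pieces in $U(\sigma)$ unless indicated. Write $\nabla_Bf(\sigma)=f(\sigma+B)-f(\sigma)$. Consider the continuous-time chain that adds each available piece $B$ at rate $\lambda_B$ and removes each present piece at rate one. It is irreducible and reversible with respect to $\nu_t$. Its generator and Dirichlet form are

$$\mathcal Lf(\sigma)=\sum_B\lambda_B\nabla_Bf(\sigma)-\sum_{B\in\sigma}\nabla_Bf(\sigma-B),$$

$$\mathcal E(f)=\mathbb E\,\Gamma,\qquad\text{where }\Gamma=\sum_B\lambda_B(\nabla_Bf)^2.$$

Since $\nu_t(\sigma)\lambda_B=\nu_t(\sigma+B)$, every function $G$ satisfies

$$\mathbb E\sum_B\lambda_BG(\sigma+B)=\mathbb E\big[|\sigma|\,G(\sigma)\big].\tag{9}$$

We abbreviate $p(U(\sigma))$ and $b(U(\sigma))$ to $p$ and $b$. These quantities can be very large at some states, and the proof does not bound their maxima.

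**Lemma 5.** *Every $f$ satisfies $\operatorname{Var}f\le2\mathcal E(f)$.*

**Proof.** We begin with the Bochner identity, derived as in Göbel et al. (2026). Let $\mathcal L^B$ be the generator of the same chain on the vertices outside $B$. For $B\subseteq U(\sigma)$, subtracting the formulas for $\mathcal Lf(\sigma+B)$ and $\mathcal Lf(\sigma)$ gives

$$\nabla_B\mathcal Lf=\mathcal L^B\nabla_Bf-\nabla_Bf-\sum_{B':\,B'\cap B\ne\emptyset}\lambda_{B'}\nabla_{B'}f.$$

By reversibility, $\mathbb E(\mathcal Lf)^2=-\mathbb E\sum_B\lambda_B\nabla_Bf\,\nabla_B\mathcal Lf$. Using reversibility of each $\mathcal L^B$ as well, we obtain

$$\mathbb E(\mathcal Lf)^2=\mathcal H+\mathcal E(f)+\mathbb E\sum_{B\cap B'\ne\emptyset}\lambda_B\lambda_{B'}\nabla_Bf\,\nabla_{B'}f,\tag{10}$$

where pairs are ordered and

$$\mathcal H=\mathbb E\sum_{B\cap B'=\emptyset}\lambda_B\lambda_{B'}(\nabla_{B'}\nabla_Bf)^2.$$

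Write $\mathbf 1\{B\cap B'\ne\emptyset\}=|B\cap B'|-(|B\cap B'|-1)_+$. The first term contributes $\sum_v(\sum_{B\ni v}\lambda_B\nabla_Bf)^2\ge0$ to the last sum in (10). For the second term, use $2xy\le x^2+y^2$, the bound $(|B\cap B'|-1)_+\le\binom{|B\cap B'|}2$, and (8). With $\delta=J^4\xi^2=Q^{54}/n^2$, this gives

$$\mathbb E(\mathcal Lf)^2\ge\mathcal H+\mathcal E(f)-\delta\,\mathbb E[(p+n)\Gamma].\tag{11}$$

We now use $\mathcal H$ to control the last term. Applying (7) with $X=B$ in each summand of $\Gamma$ gives

$$\mathbb E[p\Gamma]\le n\mathcal E(f)+2\,\mathbb E\sum_{B\cap B'=\emptyset}\lambda_B\lambda_{B'}(\nabla_Bf(\sigma))^2.$$

Moreover,

$$(\nabla_Bf(\sigma))^2\le2(\nabla_{B'}\nabla_Bf(\sigma))^2+2(\nabla_Bf(\sigma+B'))^2.$$

By (9) with $G=\Gamma$, it follows that

$$\mathbb E[p\Gamma]\le n\mathcal E(f)+4\mathcal H+4\,\mathbb E[|\sigma|\Gamma]\le3n\mathcal E(f)+4\mathcal H.$$

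Since $n\delta\to0$, substitution in (11) yields

$$\mathbb E(\mathcal Lf)^2\ge(1-4\delta)\mathcal H+(1-4n\delta)\mathcal E(f)\ge\mathcal E(f)/2.$$

Applied to eigenfunctions, this shows that every nonzero eigenvalue of $-\mathcal L$ is at least $1/2$. ■

### 5.3. The sampler

**Lemma 6.** *For $t\ge t_0$, one can sample from $\nu_t$ within distance $\varepsilon'$ in time polynomial in $n$, $|S|$, and $\ln(1/\varepsilon')$.*

**Proof.** Because patterns may repeat labels, they can be summed by dynamic programming. For each size $j\le J$ and state $a$, tabulate the total weight of labeled subtrees with $j$ nodes hanging below a parent in state $a$. The recursion sums over the label and state of the root and the sizes of its two branches. In polynomial time this gives $p(U)$ and, by backtracking, a pattern drawn in proportion to its activity.

Put $\omega(\sigma)=n+p$. One step of our chain is as follows.

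1. With probability $p/\omega$, draw a pattern on $U(\sigma)$, and add it if it is a piece.
2. For each $B\in\sigma$, with probability $1/\omega$ the step instead removes $B$.
3. With the remaining probability, do nothing.

This chain is reversible with stationary distribution $\omega\nu_t/\mathbb E\omega$, and its Dirichlet form is $\mathcal E(f)/\mathbb E\omega$. By (7), $\omega\le2n+2b$. By (9), $\mathbb Eb\le n/2$, so $\mathbb E\omega\le3n$.

Let $\mathbb Ef=0$. The inequality $f(\sigma)^2\le2(\nabla_Bf(\sigma))^2+2f(\sigma+B)^2$ and (9) give $\mathbb E[bf^2]\le2\mathcal E(f)+n\mathbb Ef^2$. By Lemma 5,

$$\mathbb E[\omega f^2]\le4n\,\mathbb Ef^2+4\mathcal E(f)\le9n\,\mathcal E(f).$$

The chain therefore has spectral gap at least $1/(9n)$.

Each vertex of a forest fills one of at most $n$ slots or is a root, so

$$\Xi(t)\le(1+n\Lambda/t)^n\le(1+Q^3)^n.\tag{12}$$

The empty state thus has stationary probability at least $\exp(-O(n\ln n))$. Started there, the lazy chain is within $\varepsilon'$ of stationarity after $O(n^2\ln n+n\ln(1/\varepsilon'))$ steps (Levin et al., 2008, Chapter 12). Accept the final state with probability $n/\omega$, and otherwise restart. This removes the factor $\omega$, and at stationarity it succeeds with probability at least $1/3$. ■

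**Proof of Theorem 3.** We first estimate $\Xi(t)$ for each integer $t_0\le t\le n-2$, by the usual product of ratios (Jerrum and Sinclair, 1993). By (12), $\nu_{n^3}(\emptyset)=1/\Xi(n^3)\ge1/3$, so sampling estimates $\Xi(n^3)$. If $1\le t/t'\le1+1/n$, then

$$\Xi(t')/\Xi(t)=\mathbb E_{\nu_t}(t/t')^{e(F)}$$

is the mean of a variable in $[1,3]$. A product of $O(n\ln n)$ such ratios reaches any required $t$. Polynomially many samples give all the estimates to relative error $\varepsilon$, with failure probability at most $\varepsilon$.

Now put

$$Y_t=t!\,t^{n-2-t}\,\Xi(t)=\sum_Ft!\,t^{k(F)-t}h(F),$$

where the sum is over the support of $\nu_t$. For all integers $k\ge0$ we have $t!\,t^{k-t}\le k!$, with equality at $k=t$. Hence $Y_t\le Y$.

Choose $t$ in proportion to $Y_t$, draw $F$ from $\nu_t$, and accept if $k(F)=t$. One trial outputs each forest described in Lemma 3 with probability $k(F)!\,h(F)/\sum_tY_t$, and outputs no other forest. These forests carry at least a fraction $1-\varepsilon$ of $Y$. A trial therefore succeeds with probability at least $1/(2n)$, and an accepted forest has the desired distribution up to error $O(\varepsilon)$. This remains true when we use the estimated $Y_t$ and take $\varepsilon'=\varepsilon/n^2$ in Lemma 6.

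Multiplying the observed success rate by $\sum_tY_t$ estimates $Y$. Equation (6), the completion procedure following it, and Lemma 2 finish the proof. ■

## 6. SAMPLING WHEN $\beta<1/2$

We now check the moment condition for the ancestral likelihood. Here $b\in A^M$ is arbitrary, and probabilities and norms refer to $a\sim\pi$ unless stated otherwise. All constants are independent of $M$ and $b$.

**Lemma 7.** *For each fixed $0<q<1$, we have $\mathbb E\,g_{\max}(a,b)^q\le C$.*

**Proof.** For a binomial observation, let $G$ be the maximum likelihood over all success probabilities, divided by the true likelihood. Chernoff's bound on each tail gives $\Pr(G\ge z)\le2/z$. Hence $\mathbb EG^q\le2/(1-q)$, whatever the number of trials.

The corresponding ratio for a multinomial observation is a product of $|A|-1$ conditional binomial ratios, obtained by revealing the counts one at a time. Its $q$th moment is therefore at most $(2/(1-q))^{|A|-1}$.

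Group the characters by their letter in $b$. The groups are independent. For every $\tau$, the contribution of a group to $\ell_\tau$ is at most its multinomial ratio. Multiplying the at most $|A|$ moment bounds proves the lemma. ■

The integrated factor needs a normalization, since its typical value tends to zero as $M$ grows. Put

$$\psi_\tau(x,y)=\frac{P_\tau(y,x)}{\pi(x)}-1,\qquad\chi_y(\tau)^2=\sum_x\pi(x)\psi_\tau(x,y)^2,\qquad\Delta_b(\tau)^2=\sum_i\chi_{b_i}(\tau)^2.$$

Then $|\psi_\tau(x,y)|\le C\chi_y(\tau)$ and $\chi_y(\tau)\le C$. If $\theta>0$ is the spectral gap of the rate matrix, then $\chi_y(\tau+z)\le e^{-\theta z}\chi_y(\tau)$ for $z\ge0$, and likewise for $\Delta_b$. Let $\tau_b$ be the least $\tau\ge0$ with $\Delta_b(\tau)\le1$, and set $s(b)=e^{-\eta\tau_b}$.

**Lemma 8.** *For each fixed $1/2<q<1$ and all sufficiently large $\zeta$,*

$$\|g_{\rm int}(\cdot,b)\|_q\le Cs(b),\qquad\Pr\big(g_{\rm int}(a,b)<\zeta^{-C}s(b)\big)\le e^{-c\zeta^2}.$$

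**Proof.** Choose $q<q_1<1$, and define $p>1$ by $1/q=1/q_1+1/p$. Since $g_{\max}\ge\max(1,\ell_\tau)$, we have $\ell_\tau\le g_{\max}\ell_\tau^{1/(2p)}$. The inequalities of Hölder and Minkowski give

$$\|g_{\rm int}\|_q\le\|g_{\max}\|_{q_1}\int_0^\infty\big(\mathbb E\sqrt{\ell_\tau}\big)^{1/p}\,\eta e^{-\eta\tau}\,d\tau.$$

The first factor is bounded by Lemma 7. As $\psi_\tau$ is bounded and has mean zero, the inequality $\sqrt{1+\psi}\le1+\psi/2-c\psi^2$ gives $\mathbb E\sqrt{\ell_\tau}\le\exp(-c\Delta_b(\tau)^2)$. For $0<z\le\tau_b$ we have $\Delta_b(\tau_b-z)\ge e^{\theta z}$. The integral is thus at most

$$s(b)\Big(1+\int_0^\infty\exp(-ce^{2\theta z})\,\eta e^{\eta z}\,dz\Big)\le Cs(b).$$

For the second claim, let $\tau_0=\tau_b+(\ln\zeta)/\theta$. For $\tau\ge\tau_0$ we have $\Delta_b(\tau)\le1/\zeta$, and so $|\psi_\tau(a_i,b_i)|\le1/2$. Let $X$ be the average of $\ln\ell_\tau$ under the prior conditioned on $\tau\ge\tau_0$. Jensen's inequality gives $g_{\rm int}\ge\zeta^{-\eta/\theta}s(b)e^X$.

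The variable $X$ is a sum of independent terms, the $i$th bounded in absolute value by $C\chi_{b_i}(\tau_0)$. From $\ln(1+\psi)\ge\psi-\psi^2$ we get $\mathbb EX\ge-\zeta^{-2}$. Hoeffding's inequality gives $\Pr(X<-1)\le e^{-c\zeta^2}$. ■

**Proof of Theorem 1.** Suppose first that $N$ is bounded. There are then boundedly many trees, and $L_\beta$ depends on $\phi$ only through the counts of boundedly many column types. Enumerating these counts with their multinomial multiplicities solves the problem in time polynomial in $M$.

Now let $N$ be large, and fix $2<r<1/\beta$. For $g=g_{\max}$, take $\mu=\pi$ and $w=g_{\max}^\beta\ge1$. Lemma 7 shows that Theorem 3 applies with constant $W$.

For $g=g_{\rm int}$, put $s_*=\min_bs(b)$ and $\rho(a)=s(a)/s_*\ge1$. Since $\tau_b\le C\ln(2M)$ for all $b$, we always have $\rho\le(2M)^C$.

Except with probability $Ce^{-cM}$, each letter $y$ occurs at least $\pi(y)M/2$ times in $a$. In that case $\Delta_b(\tau)\le C\Delta_a(\tau)$ for all $b$ and $\tau$. Hence $\tau_b\le\tau_a+C$ for all $b$, and $\rho(a)\le C$. Every fixed moment of $\rho$ is therefore bounded. Considering $M\le\zeta^2$ and $M>\zeta^2$ separately also gives $\Pr(\rho>\zeta^C)\le Ce^{-c\zeta^2}$.

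For a sufficiently large constant $C_1$, define

$$\mu(a)\propto\pi(a)\rho(a)^{3\beta},\qquad w_0(a,b)=\left(\frac{\zeta^{C_1}g_{\rm int}(a,b)}{s_*\rho(a)\rho(b)}\right)^{\beta}.$$

Since $\rho$ depends only on letter counts, we can normalize and sample $\mu$ in polynomial time. Each internal node has three edges, so the weights (2) for $(\mu,w_0)$ are a known constant multiple of $L_\beta$.

The density of $\mu$ relative to $\pi$ has bounded moments of every order. Apply Lemma 8 with $\max(\beta r,1/2)<q<1$, recalling that $s_*\rho(b)=s(b)$. Hölder's inequality and the bounds on $\rho$ give

$$\|w_0(\cdot,b)\|_{L^r(\mu)}\le\zeta^C,\qquad\mu\{a:w_0(a,b)<1\}\le Ce^{-c\zeta^2}.$$

Thus $w=\max(w_0,1)$ is $W$-bounded with $W=\zeta^C$. Apply Lemma 1 with $f=\mathbf 1\{w_0<1\}$. Under the weights defined by $w$, the probability that some edge has $w\ne w_0$ is at most $n\zeta^Ce^{-c\zeta^2}$. This is at most $\varepsilon$ when $\zeta^2=C\ln(N/\varepsilon)$, so we may replace $w_0$ by $w$.

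Finally, $W$ is at most a fixed power of $\ln(N/\varepsilon)$. Theorem 3 applies once the constant $c$ in Theorem 1 is small enough. ■

## 7. HARDNESS WHEN $\beta>1/2$

Write $\operatorname{vc}(X)$ for the size of a minimum vertex cover of a set $X$ of graph edges. We use the hardness of approximating vertex cover in graphs of bounded degree (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). It gives a constant $0<\gamma<1$ for which the following is NP-hard: given a graph $G$ with $N$ edges and an integer $v_*$, distinguish $\operatorname{vc}(G)\le v_*$ from $\operatorname{vc}(G)\ge v_*+\gamma N$.

The next lemma is the combinatorial core of the reduction of Day et al. (1986). We include a proof for completeness.

**Lemma 9.** *Regard a nonempty set $X$ of graph edges as binary vectors with two ones. Every tree of binary vectors that contains $X$ has total Hamming length at least $|X|+\operatorname{vc}(X)-2$.*

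**Proof.** Connect the zero vector at a cost of at most two. Expand all edges into unit steps, take a spanning tree of the resulting subgraph of the hypercube, and root it at zero. It suffices to find $\operatorname{vc}(X)$ nonroot vertices outside $X$.

The parent of an element of $X$ has one or three ones. The elements of $X$ with a common parent can be covered by one graph vertex, unless they form a triangle, which needs two. In that case all three lower neighbors of the parent are its children, so its own parent has four ones. Different triangles give different vectors with four ones, because two triangles on four points share an edge. Charge the cover to the parents and to these vectors. ■

### 7.1. Edge estimates and the construction

Let $0$ be a letter of smallest equilibrium frequency $\pi_0$, and let $1$ be another letter. Put $\kappa=\pi_0^Mg$ and $m(a)=\pi(a)/\pi_0^M\ge1$. Up to a known constant, $L_\beta$ equals

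$$\prod_{v\text{ internal}}m(\phi_v)\prod_{uv\in T}\kappa(\phi_u,\phi_v)^\beta.\tag{13}$$

We take $M=qs$ for integers $q\ge2$ and $s\ge1$.

**Lemma 10.** *For either choice of $g$, the following hold with constants independent of $q$ and $s$.*

*(a) $\sum_am(a)\kappa(a,b)\le(M+1)^{|A|^2}$ for all $b$.*

*(b) $\kappa\le1$, and $\kappa(a,b)\le(C_0j/M)^j$ for every integer $1\le j\le d_h(a,b)$.*

*(c) If $a,b\in\{0,1\}^M$ each have at most $2s$ ones, then $\kappa(a,b)\ge e^{-Cs}q^{-1-d_h(a,b)}$.*

**Proof.** The sum in (a) is $\mathbb E_{a\sim\pi}g(a,b)$, and $g\le g_{\max}$. Divide the sequences $a$ into at most $(M+1)^{|A|^2}$ classes by the counts of the pairs $(a_i,b_i)$. On each class, $g_{\max}$ agrees with a single $\ell_\tau$, where $0\le\tau\le\infty$. Each class thus contributes at most one.

For (b), put $z=\min(\tau,1)$. Each site contributes a factor $\pi_0P_\tau(y,x)/\pi(x)\le P_\tau(y,x)$. This is always at most $1-cz$, and it is at most $Cz$ when $x\ne y$. Hence

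$$\kappa(a,b)\le\sup_{0\le z\le1}(Cz)^je^{-cz(M-j)}\le(C_0j/M)^j.$$

For (c), restrict to $1/q\le\tau\le2/q$, which has prior mass at least $c/q$. A site contributes at least $e^{-C/q}$ if both letters are $0$, at least $c$ if both are $1$, and at least $c/q$ if they differ. At most $4s$ sites are of the last two kinds. ■

Set $K=2\lceil40/\gamma\rceil$. We will choose a large constant $q$, and then $s=\lceil C'\ln N\rceil$ for a large constant $C'$.

Divide the sites into $s$ blocks of size $q$. Each nonisolated vertex $v$ of $G$ independently chooses a uniform site in every block, giving a set $S_v$. For $q\ge8K^2$ and large $C'$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,

$$|S_u\cap S_v|\le s/(4K^2)\quad\text{for all }u\ne v.\tag{14}$$

The taxa are the edges of $G$. The sequence of $uv$ has ones on $S_u\cup S_v$ and zeros elsewhere.

Every phylogeny $T$ yields a vertex cover as follows. Root it at a taxon, and repeatedly remove a minimal rooted subtree with at least $K/2$ vertices. Together with the remainder, this partitions $T$ into at most $5N/K$ connected parts, each with at most $K$ vertices. For each part containing taxa, let $X_i$ be those taxa and $T_i$ the subtree they span. The number

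$$\operatorname{cov}(T)=\sum_i\operatorname{vc}(X_i)$$

is at least $\operatorname{vc}(G)$, and is computable in polynomial time.

### 7.2. Summing over the ancestors

Put $y=\beta s\ln q$.

**Lemma 11.** *Suppose $\beta>1/2$, $q$ is a sufficiently large constant, and (14) holds. For every $T$, the sum of (13) over $\phi$ is at most*

$$(2M)^{CN}\exp\big(-y\,[N+\operatorname{cov}(T)-\gamma N/4]\big).$$

**Proof.** Choose an integer $R$ with $(\beta-1/2)R\ge2\beta K$. Call $T_i$ *short* under $\phi$ if all its edges have Hamming length at most $Rs$. At the cost of a factor $2^N$, fix which subtrees are short. Put $z_i=|X_i|+\operatorname{vc}(X_i)\le2K$. We will obtain a factor $e^{-y(z_i-4)}$ from each $T_i$.

*Subtrees that are not short.* Such a subtree has an edge of length greater than $Rs$. From that edge, extract the factor $\kappa^{\beta-1/2}$. By Lemma 10(b), for large $q$ it is at most

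$$(C_0R/q)^{2\beta Ks}\le e^{-y(2K-1)}\le e^{-y(z_i-4)}.$$

*The remaining ancestors.* Fix the states in the short subtrees, and call all other internal nodes *free*. After the extraction, every edge outside the short subtrees has a factor at most $\kappa^{1/2}\le1$. Keep the factor $\kappa^{1/2}$ on the two edges from each free node to its children, and replace the others by one.

Sum over the free nodes from the root downward. When a node is reached, its state occurs only in its own weight $m$ and in its two child edges. By the Cauchy-Schwarz inequality and Lemma 10(a),

$$\sum_am(a)\,\kappa(a,b)^{1/2}\kappa(a,b')^{1/2}\le(M+1)^{|A|^2}$$

for all child states $b,b'$. The free nodes thus contribute at most $(2M)^{CN}$ in total.

*Short subtrees.* Put $x=(C_0R/q)^\beta<1$. By Lemma 10(b), an edge of length $d\le Rs$ has factor at most $x^d$. After using this bound we drop the length restrictions, and the sum over states in $T_i$ factors over sites. Below, $C_K$ denotes a constant independent of $q$ and $s$.

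Consider a site at which all of $X_i$ has letter $0$. Each internal node of $T_i$ lies on a path between two of these taxa, so every nonconstant labeling has at least two changes. The site contributes at most $1+C_Kx^2$. Each of the at most $2Ks$ other sites contributes at most $C_Kx^j$, where $j$ is its minimum number of changes on $T_i$. If $P_i$ is the sum of these minima, the subtree contributes at most

$$x^{P_i}\,C_K^{2Ks}\exp(C_Kx^2qs).\tag{15}$$

The edges in $X_i$ have at most $2K$ endpoints. By (14), each endpoint $v$ has at least $(1-1/(2K))s$ sites of $S_v$ that belong to the set of no other endpoint. Choosing one such site for each endpoint gives a copy of the vectors in Lemma 9, and we can choose that many disjoint copies. Additional ancestral letters do not help, because replacing every nonzero letter by $1$ creates no change. Therefore

$$P_i\ge\big(1-1/(2K)\big)s(z_i-2)\ge s(z_i-3).$$

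Since $\beta>1/2$, we have $x^2q\to0$ as $q\to\infty$. Thus (15) is at most $\exp(-y(z_i-3)+C_Ks)$, which is at most $e^{-y(z_i-4)}$ for large $q$.

Finally, $\sum_i(z_i-4)\ge N+\operatorname{cov}(T)-20N/K$, and $20/K\le\gamma/4$. ■

**Proof of Theorem 2.** Suppose $G$ has a cover of size at most $v_*$. Assign each edge to an endpoint $v$ in the cover. Join the taxa assigned to $v$ by a rooted binary tree whose internal nodes carry the indicator of $S_v$. Join these trees by a binary tree with all-zero internal nodes, and suppress its root. The total Hamming length is at most $(N+v_*)s$. By Lemma 10(c), for large $q$ and $s$ this configuration has weight at least

$$(e^{-Cs}/q)^{2\beta N}e^{-y(N+v_*)}\ge Z_*:=\exp\big(-y[N+v_*+\gamma N/4]\big).$$

For any $G$, call $T$ *bad* if $\operatorname{cov}(T)\ge v_*+\gamma N$. There are at most $(2N)^N$ phylogenies. When (14) holds, Lemma 11 bounds the total weight of the bad ones by

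$$(2N)^N(2M)^{CN}e^{-y\gamma N/2}Z_*\le8^{-N}Z_*,$$

provided $C'$ and $N$ are large enough. Also $M=qs=O(\ln N)$.

If $\operatorname{vc}(G)\le v_*$, a sampler with error at most $1/2$ therefore returns a tree that is not bad with probability at least $1/2-o(1)$. If $\operatorname{vc}(G)\ge v_*+\gamma N$, every tree is bad. This decides the gap problem with one-sided error, so NP = RP.

Given (14), the total weight is at least $Z_*$ in the first case and at most $8^{-N}Z_*$ in the second. An estimate within a factor $2^N$ distinguishes the two. This gives NP $\subseteq$ BPP, which also implies NP = RP. ■

The logarithmic length in Theorem 2 has the right order. For any fixed $\beta$ we have $C^{-M}\le g^\beta\le C^M$, so after rescaling, Theorem 3 applies whenever $M\le c\ln N$ for a small constant $c$.

## 8. CONCLUSION

The heated ancestral likelihood (1) changes from tractable to intractable at $\beta=1/2$, unless NP = RP. This value is the same for all reversible models with positive rates, and for both treatments of branch lengths. Below it, we obtain a polynomial-time sampler for arbitrary alignments of any length, with error as small as $\exp(-N^c)$. Above it, no choice of moves or cooling schedule gives a polynomial worst-case guarantee.

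Our algorithm has a large exponent and large constants, and we make no claim of practical efficiency. We have not settled the case $\beta=1/2$. Theorem 1 concerns the full ancestral likelihood. It does not cover the pruned distribution of Misra et al. (2011), or heating applied after the ancestors have been summed out. It would be useful to know whether a simple rearrangement chain attains the same threshold.
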